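# Sparse Noise Denoising with Deterministic Matrices of Arbitrary Spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exact recovery of a sparse signal from sparsely corrupted measurements by ℓ₁-regularized least absolute deviations is studied. The sharp threshold is derived for every regularization parameter, every limiting law of positive singular values, and all deterministic matrices that meet a logarithmic incoherence condition. The exponent in this condition is optimal. The threshold is given by a one-dimensional minimization, and the replica prediction of Vehkaperä, Kabashima and Chatterjee is its Marchenko–Pastur case. Unlike the threshold of basis pursuit, it depends on the spectrum. The interval of successful regularization parameters is also determined. Full proofs are given.

## I. Introduction

Impulsive interference, occlusions and faulty sensors leave most measurements intact and destroy a few. A standard model for this situation [1], [2] is

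$$y=Ax^0+w,\qquad A\in\mathbb R^{M\times N},\quad M\le N,$$

where the signal $x^0$ and the noise $w$ are both sparse. The signal is estimated by solving

$$\min_{x\in\mathbb R^N}\ \|y-Ax\|_1+\lambda\|x\|_1,\qquad \lambda>0. \tag{1}$$

For an IID Gaussian matrix, Vehkaperä, Kabashima and Chatterjee [1, Prop. 1] predicted by the replica method when (1) returns $x^0$. The Gaussian case is now rigorously understood. Recovery guarantees appear in [3], the asymptotic error in [4], [5], and the sharp threshold at fixed $\lambda$ in [6].

Less is known for other matrices. For a square Haar matrix, the threshold of a constrained version of (1) was found in [7], [8], and the case $\lambda=1$ was studied with replicas in [9]. For rotationally invariant matrices, [10] gives the limiting error under strong convexity or an additional concentration hypothesis. The universality theorems of [11]–[13] concern finitely many iterations or strongly convex costs. Such mean square statements do not imply exact recovery.

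The closest work is by Chen, Zhang, Ji, Dong and Liu [14]. They prove the Gaussian threshold for basis pursuit when the columns of the centered row-space projection have ℓ₄-norm $O(N^{-1/4})$. Problem (1) is basis pursuit for $[A/\lambda,\ I]$. However, their theorem needs a uniformly random support and a projection with asymptotically constant diagonal. It therefore reaches (1) only for equal signal and noise densities and one special value of $\lambda$.

This leaves two questions:

1. Where is the threshold of (1) for a given $\lambda$ and a structured, possibly deterministic, matrix?
2. How do the singular values affect the set of $\lambda$ for which (1) succeeds?

Both are answered below in the large system limit. The mean square error in the failure phase is not considered.

## II. Problem Formulation and Methods

Let $M/N\to\alpha\in(0,1]$ and $n=N+M$. We split $\mathbb R^n$ into a signal block $k=1$ and a noise block $k=2$, with

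$$(\alpha_1,\lambda_1,\rho_1)=(1,\lambda,\rho_x),\qquad(\alpha_2,\lambda_2,\rho_2)=(\alpha,1,\rho_w),\qquad \rho_x,\rho_w\in(0,1).$$

The entries of $s=\operatorname{sgn}(x^0,-w)$ are independent. In block $k$ they take each of the values $\pm1$ with probability $\rho_k/2$ and are zero otherwise. The nonzero magnitudes are arbitrary, so the signal model of [1] is included.

The matrices are deterministic. We assume that the empirical eigenvalue law of $AA^{\mathsf T}$ converges weakly to a probability measure $\nu$ on $(0,\infty)$. No bound on $\|A\|$ is needed. Put

$$f_\theta(z)=\frac{\theta z}{1+\theta z},\qquad t(\theta)=\alpha\int f_\theta\,\mathrm d\nu .$$

The map $t(\theta)$ is an increasing bijection from $(0,\infty)$ to $(0,\alpha)$, and its inverse is written $\theta(t)$. The orthogonal projection onto $\{(u,\sqrt\theta Au):u\in\mathbb R^N\}$ is

$$P_\theta=\begin{pmatrix}R_\theta&\sqrt\theta R_\theta A^{\mathsf T}\\ \sqrt\theta AR_\theta& I-(I+\theta AA^{\mathsf T})^{-1}\end{pmatrix},\qquad R_\theta=(I+\theta A^{\mathsf T}A)^{-1}.$$

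We impose two incoherence conditions.

**(A1)** For each $\theta>0$, all entries of $P_\theta-\operatorname{diag}\big((1-t(\theta))I_N,\ \alpha^{-1}t(\theta)I_M\big)$ tend to zero uniformly.

**(A2)** For some $\epsilon>0$, the off-diagonal entries of $P_1$ are uniformly $O((\ln N)^{-1-\epsilon})$.

Random matrices independent of $s$ are treated by conditioning. The conditions hold, almost surely where relevant, in the following cases.

- **Invariant matrices.** Let $A=O_2A_0O_1^{\mathsf T}$ with independent Haar orthogonal $O_1,O_2$. By concentration of Haar measure, the entries of $P_\theta$ are within $O(\sqrt{\ln N/N})$ of their means. The means vanish off the diagonal and equal the block averages on it. Gaussian matrices belong to this class.
- **Orthonormal rows.** If $AA^{\mathsf T}=I$, then $R_\theta=I-\frac{\theta}{1+\theta}A^{\mathsf T}A$ and $AR_\theta=A/(1+\theta)$. It suffices that the squared column norms tend uniformly to $\alpha$, and that the entries of $A$ and the inner products of distinct columns are $O((\ln N)^{-1-\epsilon})$. Hadamard and cosine transforms qualify. By Hoeffding's inequality, so do uniformly random sets of their rows.
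- **Fast matrices with any spectrum.** Let $u_l$ and $v_l$ be the columns of orthogonal matrices of orders $M$ and $N$ with entries $O(N^{-1/2})$. Take $A=\sum_{l\le M}\pm\sqrt{z_l}\,u_{\pi(l)}v_{\pi'(l)}^{\mathsf T}$, with independent uniform signs and permutations. The entries of $P_\theta$ have the same means as in the first case and are sums of terms of size $O(1/N)$. The bounded differences inequality gives deviations $O(\sqrt{\ln N/N})$.

Let $\Gamma=\{(u,Au):u\in\mathbb R^N\}$, and let $\omega_i=\lambda_k$ for $i$ in block $k$. Define

$$a(h)=\sum_{i:s_i=0}\omega_i|h_i|,\qquad b(h)=-\sum_i\omega_is_ih_i .$$

Moving from $x^0$ to $x^0+u$ changes the cost in (1) by at least $a(h)-b(h)$, where $h=(u,Au)$. Equality holds for small $u$. Recovery is thus governed by the *margin*

$$\beta_N=\inf\{a(h)/b(h):h\in\Gamma,\ b(h)>0\}.$$

If $\beta_N<1$, then $x^0$ is not a minimizer. If $\beta_N>1$ and $a>0$ on $\Gamma\setminus\{0\}$, it is the only one.

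### A. Message Passing Method

We construct a nearly optimal $h$ and a matching dual vector by an iteration of the type introduced in [15], [16]. The stationary start and the conditioning argument go back to Bolthausen [17], and to [15] for Haar matrices. Passing to deterministic matrices through graph sums follows [12]; see also [13], [18].

From [14] we take the overall route to exact recovery: smooth the signs, control the error of the dual vector uniformly over the feasible directions, and thin the support. Repeated clipping is borrowed from the construction of Kashin representations in [19].

Three further ingredients are needed here. They are a variational solution of the two-block equations, a Gaussian limit at every single coordinate under (A1) alone, and a convergence rate strong enough to offset the growing Lipschitz constant of the iteration.

## III. Results and Discussion

Let $\varphi$ and $Q$ be the standard Gaussian density and tail function. For $\rho\le d<1$, define $\tau=\tau(d;\rho)\in(0,\infty]$ and $e(d;\rho)$ by

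$$d=\rho+2(1-\rho)Q(\tau),\qquad e(d;\rho)=2(1-\rho)\Big[\frac{\varphi(\tau)}{\tau}-Q(\tau)\Big].$$

Differentiation gives $\partial e/\partial d=\tau^{-2}$, and $e$ increases from $0$ to $\infty$. For $t\in\mathcal I=[\rho_x,\alpha(1-\rho_w)]$ write

$$d_1=t,\qquad d_2=1-t/\alpha,\qquad \tau_k(t)=\tau(d_k;\rho_k),\qquad e_k(t)=e(d_k;\rho_k).$$

The spectrum enters only through the function

$$W(t)=\frac{t^2}{(1-t)(\alpha-t)\,\theta(t)} .$$

**Proposition 1.** *Assume (A1) and (A2), and fix $\lambda>0$. If $\rho_x<\alpha(1-\rho_w)$, define $\beta_*>0$ by*

$$\beta_*^2=\min_{t\in\mathcal I}\ \frac{\lambda^2e_1(t)+\alpha W(t)\,e_2(t)}{\lambda^2\rho_x+\alpha W(t)\,\rho_w}. \tag{2}$$

*Otherwise let $\beta_*=0$. Then $\beta_N\to\beta_*$ in probability. With probability tending to one, simultaneously for all nonzero magnitudes, $x^0$ is the unique solution of (1) if $\beta_*>1$, and is not a solution if $\beta_*<1$.*

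This answers the first question. For Gaussian entries of variance $1/N$, the Marchenko–Pastur equation gives $W(t)=t$. Section IV-A shows that $\beta_*=1$ then yields the three equations of [1, Prop. 1]. For orthonormal rows, $W(t)=t/(1-t)$, and the threshold is different.

Consider the example $\alpha=1/2$, $\rho_w=0.1$, $\lambda=1$ of [1]. Numerical evaluation of (2) gives the critical density $\rho_x\approx0.077$ for Gaussian matrices, as reported there. For a partial Hadamard matrix of the same energy it gives $\rho_x\approx0.085$.

To describe the role of $\lambda$, let $\psi(\rho)$ be the root $d$ of $e(d;\rho)=\rho$. This is the usual threshold curve of basis pursuit. Put $t_x=\psi(\rho_x)$ and $t_w=\alpha(1-\psi(\rho_w))$.

**Proposition 2.** *Let $\rho_x<\alpha(1-\rho_w)$. Let $t_0\in\mathcal I$ be the unique solution of $e_1/\rho_x=e_2/\rho_w$, and let $\beta_0>0$ be the square root of the common value.*

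*(i) The maximum of $\beta_*$ over $\lambda$ is $\beta_0$, whatever the spectrum. It is attained only at*

$$\lambda_0=\sqrt{W(t_0)}\ \tau_1(t_0)/\tau_2(t_0).$$

*The sign of $\beta_0-1$ is that of $t_w-t_x$.*

*(ii) If $t_x<t_w$, then $\beta_*>1$ for $\lambda\in(\lambda_-,\lambda_+)$ and $\beta_*<1$ for $\lambda\notin[\lambda_-,\lambda_+]$, where*

$$\lambda_-^2=\max_{t\in\mathcal I,\,t\ge t_w}\Lambda(t),\qquad\lambda_+^2=\min_{t\in\mathcal I,\,t<t_x}\Lambda(t),\qquad\Lambda=\alpha W\,\frac{e_2-\rho_w}{\rho_x-e_1}.$$

*(iii) If $t_x<t_w$, the ratio $\lambda_+/\lambda_-$ is minimal over $\nu$ exactly when $\nu$ is a point mass. For a suitable $\nu$ with two atoms, $(\lambda_-,\lambda_+)$ contains any prescribed compact subset of $(0,\infty)$.*

This answers the second question. The spectrum cannot move the optimally tuned threshold, which is the Gaussian one of [3], [5], [6]. It does determine how accurately $\lambda$ must be tuned, and orthonormal rows require the most accurate tuning.

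Finally, the exponent in (A2) cannot be lowered.

**Proposition 3.** *For every $\alpha<1$ and $\rho_x,\rho_w\in(0,1)$, there are matrices with orthonormal rows that satisfy (A1), and (A2) with $\epsilon=0$, such that with probability tending to one $x^0$ solves (1) for no $\lambda>0$.*

## IV. Message Passing Analysis

We write $\|\cdot\|$ for Euclidean and operator norms. Three standard facts about functions of a standard Gaussian vector are used [20], [21].

- For $q\ge2$ and an absolute constant $C$,

$$\|f-\mathsf Ef\|_{L^q}\le C\sqrt q\,\big\|\,\|\nabla f\|\,\big\|_{L^q}. \tag{3}$$

- Polynomials of degree $D$ satisfy the hypercontractive bound $\|f\|_{L^4}\le3^{D/2}\|f\|_{L^2}$.
- Polynomials are dense in the Gaussian Sobolev space of functions with $f,\nabla f\in L^q$, for $2\le q<\infty$.

Until the last step of the proof of Proposition 1, we assume $\rho_x<\alpha(1-\rho_w)$.

### A. The Scalar Equations

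For $t\in\mathcal I$ and $\theta=\theta(t)$, let

$$v_k=\alpha_kd_k(1-d_k),\qquad \kappa=\alpha\int f_\theta(1-f_\theta)\,\mathrm d\nu=\theta\,\frac{\mathrm dt}{\mathrm d\theta}.$$

Direct calculation gives

$$v_1\ge v_2=\kappa+\alpha\operatorname{Var}_\nu f_\theta,\qquad \frac{W'}{W}=\frac1{v_1}+\frac1{v_2}-\frac1\kappa . \tag{4}$$

Hence the matrix

$$B=\begin{pmatrix}1-\kappa/v_1&\kappa/v_1\\ \kappa/v_2&1-\kappa/v_2\end{pmatrix}$$

has nonnegative entries and unit row sums. For $\beta>0$ set

$$\zeta_1=\frac{\lambda^2}{W\tau_1^2},\quad\zeta_2=\frac1{\tau_2^2},\quad H_1=\frac{\lambda^2}{W}(\rho_1\beta^2-e_1),\quad H_2=\alpha(\rho_2\beta^2-e_2).$$

Also put $H=H_1+H_2$ and $\xi_k=\zeta_k+H_k/v_k$.

These quantities describe a scalar denoiser. Let $G,\gamma$ be independent standard Gaussians, and let $s_k(\gamma)=\operatorname{sgn}(\gamma)\mathbb 1\{|\gamma|>Q^{-1}(\rho_k/2)\}$. With $\operatorname{soft}(x;\tau)=\operatorname{sgn}(x)(|x|-\tau)_+$, define for $\tau_k<\infty$

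$$\eta_k^*(g,\gamma)=\operatorname{soft}\big(g-\beta\tau_ks_k(\gamma);\ \tau_k(1-|s_k(\gamma)|)\big).$$

Gaussian integration yields

$$\mathsf E\,G\eta_k^*=\mathsf E\,\partial_g\eta_k^*=d_k,\qquad m_k:=\mathsf E(\eta_k^*)^2=d_k+\tau_k^2(\rho_k\beta^2-e_k).$$

Since $\eta_k^*$ is not a multiple of $G$, the Cauchy–Schwarz inequality gives

$$\xi_k=\zeta_k\,\frac{m_k-d_k^2}{d_k(1-d_k)}>0 . \tag{5}$$

**Lemma 1.** *For $\beta=\beta_*$ there is an interior point $t$ of $\mathcal I$ with $H(t)=H'(t)=0$. For any $\beta>0$, every such point satisfies $\zeta_k=\sum_lB_{kl}\xi_l$ for $k=1,2$.*

*Proof.* At a zero of $H$, equation (4) gives

$$H'=\zeta_2-\zeta_1-H_1W'/W=\xi_2-\xi_1+H_1/\kappa . \tag{6}$$

The functions $e_1,e_2$ vanish only at opposite ends of $\mathcal I$, so $\beta_*>0$. For $\beta=\beta_*$ we have $H\le0$, with equality at a minimizer of (2).

If that point were the left end, then $\zeta_1=0$ and $H_1>0$, so $H'=\xi_2+H_1(1/\kappa-1/v_1)>0$. At the right end we would similarly get $H'=-\xi_1-H_2(1/\kappa-1/v_2)<0$. Both contradict $H\le0$. The point is therefore interior, and $H'=0$.

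Finally, $H=H'=0$ and (6) give $H_1=-H_2=\kappa(\xi_1-\xi_2)$. Substituting this in $\zeta_k=\xi_k-H_k/v_k$ proves the last claim. ∎

For $W(t)=t$ and $\beta=1$, put $\hat\chi=\lambda^2/\tau_1^2$. The equations $H=H'=0$ become

$$\zeta_2=\hat\chi m_1/t^2,\qquad \hat\chi=\alpha\zeta_2(m_2-2d_2+1).$$

Together with $d_1=\alpha(1-d_2)$, these are the equations of [1, Prop. 1], where $\zeta_2$ is denoted by $A$.

From now on, $(t,\beta)$ is **any** pair with $t$ interior, $\beta>0$ and $H=H'=0$. We shall prove that $\beta_N\to\beta$.

### B. The Iteration

We first make $\eta_k^*$ Lipschitz in $\gamma$. Choose continuous piecewise affine functions as follows:

- $\chi_k$ is odd, takes values in $[-1,1]$ and vanishes where $s_k=0$.
- $\chi_k^0$ is even, takes values in $[0,1]$ and vanishes where $s_k\ne0$.
- $\chi_k=s_k$ and $\chi_k^0=1-|s_k|$ outside a set of Gaussian measure $\varepsilon$.

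Let

$$\eta_k(g,\gamma)=\operatorname{soft}\big(g-\beta_k'\chi_k(\gamma);\ \tau_k'\chi_k^0(\gamma)\big).$$

Then

$$\mathsf E\,\partial_g\eta_k=2\,\mathsf EQ(\tau_k'\chi_k^0),\qquad \mathsf E\eta_k^2=\beta_k'^2\,\mathsf E\chi_k^2+\mathsf E\operatorname{soft}(G;\tau_k'\chi_k^0)^2 .$$

For small $\varepsilon$, choose first $\tau_k'$ and then $\beta_k'>0$ so that these expectations equal $d_k$ and $m_k$ exactly. As $\varepsilon\to0$, we have $\tau_k'\to\tau_k$ and $\beta_k'\to\beta\tau_k$.

The function $\phi_k=(\eta_k-d_kg)/\sqrt{d_k(1-d_k)}$ is Lipschitz and piecewise affine. By (5),

$$\phi_k(-g,-\gamma)=-\phi_k(g,\gamma),\qquad\mathsf E\,\partial_g\phi_k=0,\qquad\mathsf E\phi_k^2=\xi_k/\zeta_k . \tag{7}$$

When the block index is dropped, a symbol such as $d$, $\zeta$ or $\phi$ acts coordinatewise, with its $k$th value on block $k$. Let $\gamma,g^0\in\mathbb R^n$ be independent standard Gaussian vectors, and realize the signs as $s_i=s_k(\gamma_i)$. With $\theta=\theta(t)$, define

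$$g^{\ell+1}=\zeta^{-1/2}\Psi\zeta^{1/2}\phi(g^\ell,\gamma),\qquad\Psi=[d(1-d)]^{-1/2}\big(P_\theta-(1-d)\big). \tag{8}$$

Each $g^\ell$ is an odd, $C^\ell$-Lipschitz function of $(\gamma,g^0)$, where $C$ is independent of $N$ and $\ell$.

An off-diagonal block of $P_\theta$ has squared Frobenius norm $\kappa N+o(N)$. Using $P_\theta^2=P_\theta$ for the diagonal blocks, we obtain

$$N^{-1}\operatorname{tr}\Psi_{kk}\to0,\qquad(\alpha_kN)^{-1}\|\Psi_{kl}\|_F^2\to B_{kl}. \tag{9}$$

Stop at time $T$, and write $r=g^{T+1}-g^T$, $\eta=\eta(g^T,\gamma)$ and $Y=\zeta^{1/2}\phi(g^T,\gamma)$. Rearranging (8) gives

$$P_\theta Y=\sqrt{\tfrac{\zeta(1-d)}{d}}\,(\eta+dr),\qquad(I-P_\theta)Y=-\sqrt{\tfrac{\zeta d}{1-d}}\,\big(g^T-\eta+(1-d)r\big).$$

Put $\sigma_1=\lambda/(W\tau_1)$ and $\sigma_2=1/\tau_2$. Rescaling the blocks and using the definition of $W$ gives the exact relations

$$\sigma(\eta+dr)\in\Gamma,\qquad\frac{\omega}{\tau}\big(g^T-\eta+(1-d)r\big)\in\Gamma^\perp . \tag{10}$$

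To describe the size of $r$, let $K_k(c)=\mathsf E\,\phi_k(G,\gamma)\phi_k(G_c,\gamma)$. Here $G,G_c$ are standard Gaussians with correlation $c$, independent of the scalar $\gamma$. Define

$$c_k^0=0,\qquad\zeta_kc_k^{\ell+1}=\sum_lB_{kl}\zeta_lK_l(c_l^\ell). \tag{11}$$

The Hermite expansion in $g$ shows that $K_k$ is nonnegative and strictly increasing on $[0,1]$. By Lemma 1 and (7), the point $(1,1)$ is fixed by (11). Thus $c_k^\ell$ is nondecreasing in $\ell$ and lies in $[0,1)$.

**Lemma 2.** *We have $1-c_k^T=O(T^{-2})$.*

*Proof.* Since $\partial_g\eta_k\in\{0,1\}$, Gaussian integration by parts gives

$$K_k'(c)=1-\frac{\mathsf P\{\partial_g\eta_k(G,\gamma)\ne\partial_g\eta_k(G_c,\gamma)\}}{2d_k(1-d_k)} .$$

The numerator is at least $\mathsf P\{\chi_k^0=1\}\,\mathsf P\{|G|<\tau_k'<|G_c|\}$. On $[0,1]$ this is bounded below by a positive multiple of $\sqrt{1-c}$. Near $c=1$, this follows by restricting $G$ to an interval of length $\sqrt{1-c}$ just below $\tau_k'$. Elsewhere it follows from continuity and positivity.

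Integrating, we find a constant $c_0>0$ such that

$$\zeta_k\big(K_k(1)-K_k(c)\big)\le F\big(\zeta_k(1-c)\big),\qquad F(x)=x-c_0x^{3/2}.$$

Decrease $c_0$ so that $F$ is increasing on $[0,\max_k\zeta_k]$. By (11), $x_\ell=\max_k\zeta_k(1-c_k^\ell)$ satisfies $x_{\ell+1}\le F(x_\ell)$. Hence $x_{\ell+1}^{-1/2}\ge x_\ell^{-1/2}+c_0/2$. ∎

### C. The Gaussian Limit at Every Coordinate

Let $\mathcal M$ be the algebra generated by $P_\theta$ and the two block projections, with coefficients independent of $N$. Its elements have bounded norm. Each $X\in\mathcal M$ is entrywise within $o(1)$ of a *block scalar* matrix $\bar X$, whose two values are determined by $\alpha$, $\nu$ and the expression for $X$.

To see this, note that the blocks of $X$ are linear combinations of identities and of $R_\theta^j$, $(I+\theta AA^{\mathsf T})^{-j}$, $AR_\theta^j$ and $R_\theta^jA^{\mathsf T}$, with $j\ge1$. Replace $(1+\theta z)^{-j}$ by $\prod_{i\le j}(1+\theta_iz)^{-1}$, with distinct $\theta_i$ near $\theta$. This changes each of these matrices arbitrarily little in norm, uniformly in $A$. Partial fractions and (A1) now give the claim.

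A *polynomial vector* is obtained from $\gamma$ and $g^0$ by finitely many linear combinations, multiplications by elements of $\mathcal M$, and coordinatewise products of three vectors. A *polynomial matrix* is a finite sum of products of elements of $\mathcal M$ and matrices $\operatorname{diag}(u_iu_i')$, where $u,u'$ are polynomial vectors.

**Lemma 3.** *For a polynomial matrix $Z$, the expectation $\mathsf EZ_{jj}$ converges uniformly over $j$ in each block. The limit depends only on the block, $\alpha$, $\nu$ and the expression for $Z$.*

*Proof.* Draw indices as vertices, matrix factors as edges and Gaussian factors as half-edges. A monomial in a polynomial vector is then a tree in which only the root has odd degree. Wick's formula joins the half-edges in pairs by identity matrices. Consequently, $\mathsf EZ_{jj}$ is a finite linear combination of sums

$$\Sigma_j=\sum_{\mathbf i:\ i_{\rm root}=j}\ \prod_{e=(u,v)}(X_e)_{i_ui_v},\qquad X_e\in\mathcal M,$$

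associated with connected rooted multigraphs whose degrees are all even. Every cut of such a graph has positive even size.

*A reduction.* For the moment let the $X_e$ be arbitrary, and suppose there are at least two vertices. If possible, choose an inclusion-minimal nonempty set $U$ of non-root vertices with exactly two boundary edges. Its nonempty proper subsets have at least four boundary edges. A partition of $U$ into $p\ge2$ parts is therefore crossed by at least $2p-1$ edges inside $U$.

The Tutte–Nash-Williams theorem [22] provides two edge-disjoint spanning trees whenever every partition into $p$ parts is crossed by at least $2(p-1)$ edges. So $U$ has two such trees. If $|U|\ge2$, it also has a further non-loop edge.

Sum over the indices in $U$, fixing those at the inner ends of the two boundary edges. The result is a matrix $X_U$, which is diagonal if the two ends coincide. Apply Cauchy–Schwarz to the two trees and sum each from its leaves, using $\sum_{i'}X_{ii'}^2\le\|X\|^2$. Every absolute row and column sum of $X_U$, and hence $\|X_U\|$, is at most

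$$\prod_{\text{tree edges}}\|X_e\|\prod_{\text{other edges in }U}\max_{i,i'}|(X_e)_{ii'}| . \tag{12}$$

Replace $U$ and its boundary edges $e,e'$ by one edge carrying $X_eX_UX_{e'}$, with transposes as required. This preserves $\Sigma_j$, connectivity and even degrees.

If no such $U$ exists, all cuts have size at least four. The whole graph then has two edge-disjoint spanning trees and a further non-loop edge, and (12) for the whole graph bounds $|\Sigma_j|$. In either case, induction gives

$$|\Sigma_j|\le\prod_e\|X_e\| . \tag{13}$$

*Convergence.* Now let $X_e\in\mathcal M$, and induct on the number of vertices. For one vertex, $\Sigma_j$ is a product of diagonal entries and converges.

Suppose a non-root vertex meets exactly two non-loop edges. Its loops involve only diagonal entries, so by (13) they can be replaced by block scalars at a cost $o(1)$. Summing out that vertex produces one edge in $\mathcal M$, and the induction hypothesis applies.

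Otherwise, expand every non-loop edge as $\bar X_e+(X_e-\bar X_e)$. A factor $\bar X_e$ identifies two vertices, so the induction hypothesis covers all terms containing one. In the remaining term, all non-loop edges have entries $o(1)$, and $U$ cannot be a singleton. This term is $o(1)$ by (12) and (13). ∎

**Lemma 4.** *Fix $T$. Uniformly over $j$ in block $k$, the vector $(\gamma_j,g_j^0,\dots,g_j^T)$ converges in law, with its second moments, to a centered Gaussian vector $(\gamma,G^0,\dots,G^T)$. All variances are one, $\gamma$ is independent of the other entries, and $\mathsf EG^\ell G^{\ell'}=c_k^\ell$ for $\ell<\ell'$.*

*Proof. Step 1: polynomial nonlinearities.* First let each $\phi_k$ be a polynomial that satisfies (7) and depends on $g$. The iterates are polynomial vectors, and their odd joint moments vanish. By Lemma 3, their even joint moments have limits common to all matrix sequences satisfying (A1) with the given $\alpha,\nu$.

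We may therefore identify these limits through block averages for $O_2AO_1^{\mathsf T}$. For this matrix, $\Psi$ becomes $O\Psi O^{\mathsf T}$, where $O=\operatorname{diag}(O_1,O_2)$ has independent Haar blocks. Lemma 3, applied conditionally on $O$, bounds all moments of the iterates. Errors of Euclidean norm $o_{\mathsf P}(\sqrt N)$ thus remain negligible after applying polynomials, and it suffices to find the limits in probability.

Write

$$X^\ell=\zeta^{1/2}g^\ell,\qquad Y^\ell=\zeta^{1/2}\phi(g^\ell,\gamma),\qquad U^\ell=O^{\mathsf T}Y^\ell,$$

so that $X^{\ell+1}=O\Psi U^\ell$. We show by induction that, up to negligible errors, each of the arrays $(\gamma,X^0,X^1,\dots)$ and $(U^0,U^1,\dots)$ has independent centered Gaussian rows. The first has the covariance in the statement, scaled by $\zeta_k$ in the $X$-variables. In block $k$, the second has variances $\zeta_kK_k(1)$ and covariances $\zeta_kK_k(c_k^\ell)$ for $\ell<\ell'$.

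These covariance matrices are nonsingular. Each is a positive diagonal matrix plus a matrix $(z_{\min(\ell,\ell')})$ with $z_\ell$ nonnegative and nondecreasing.

Given the past, each $O_k$ is Haar distributed subject to the relations $OU^\ell=Y^\ell$ and $O\Psi U^\ell=X^{\ell+1}$ already revealed. To apply $O_k$ or $O_k^{\mathsf T}$ to a new vector, project it on the span of the revealed vectors. The projection has a known image. The remainder is mapped uniformly to a sphere in a subspace of bounded codimension. Up to a negligible error, its image is a fresh Gaussian vector.

For a new vector $Y^\ell$, the normalized inner products with the $X$-vectors vanish in each block, because $\mathsf E\,G^{\ell'}\phi_k(G^\ell,\gamma)=0$ by (7). Those with the $Y$-vectors converge to the claimed covariances of the $U$-array. So $U^\ell$ is asymptotically the corresponding linear regression on the earlier $U$-vectors, plus fresh Gaussian noise of the residual variance.

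For a new vector $\Psi U^\ell$, equation (9) shows that the normalized inner products with the $U$-vectors vanish in each block. Those with the $\Psi U$-vectors are given by (11), and the normalized squared norm tends to $\sum_lB_{kl}\xi_l=\zeta_k$. The same regression argument gives the claim for $X^{\ell+1}$, including independence of $\gamma$ and $X^0$. This completes the induction. The method of moments proves the lemma for polynomial $\phi$.

*Step 2: approximation.* Choose polynomials $\tilde\phi$ converging to $\phi$, together with their first derivatives, in every Gaussian $L^q$. By taking odd parts, subtracting a multiple of $g$ and rescaling, we may assume (7). Let $\tilde g^\ell$ be their iterates. The recursions (11) converge as $\tilde\phi\to\phi$, so it remains to prove

$$\lim_{\tilde\phi\to\phi}\ \limsup_N\ \max_j\|g_j^\ell-\tilde g_j^\ell\|_{L^2}=0 . \tag{14}$$

This holds for $\ell=0$. Assume it up to time $\ell$. Let $D$ be the diagonal matrix of either partial derivative of $\phi$ at one of these times, and let $\tilde D$ be its polynomial counterpart. The derivatives of $\phi$ are bounded and continuous outside finitely many lines. Step 1 and (14) therefore give

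$$\lim_{\tilde\phi\to\phi}\ \limsup_N\ \max_j\|D_{jj}-\tilde D_{jj}\|_{L^q}=0\qquad\text{for all }q<\infty . \tag{15}$$

The derivatives of $\tilde\phi$ are even, so $\tilde D$ is a polynomial matrix.

Let $J$ be the Jacobian of $g^{\ell+1}$ with respect to $g^0$ or $\gamma$. Almost everywhere, it is a sum of products of such matrices $D$ and elements of $\mathcal M$. (On the boundary of an affine piece, use the derivative of a fixed adjacent piece.) The Jacobian $\tilde J$ of $\tilde g^{\ell+1}$ is the same expression in the $\tilde D$. Telescoping, Hölder's inequality for Schatten norms and (15) show that

$$\lim_{\tilde\phi\to\phi}\ \limsup_N\ N^{-1}\mathsf E\|J-\tilde J\|_F^2=0 . \tag{16}$$

To pass from this average to single rows, define the seminorm $[Z]$ by $[Z]^2=\limsup_N\max_j\mathsf E\sum_iZ_{ji}^2$. For polynomial $Z$, Lemma 3 applied to $ZZ^{\mathsf T}$ gives

$$[Z]^2\le\alpha^{-1}\limsup_N N^{-1}\mathsf E\|Z\|_F^2<\infty . \tag{17}$$

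The middle expression is at most $2[Z]^2/\alpha$ for every $Z$. Hence (17) extends to the $[\cdot]$-closure of the polynomial matrices.

This closure is stable under right multiplication by $\mathcal M$. It is also stable under right multiplication by $D$. Indeed, if $\tilde Z$ is polynomial, hypercontractivity applied to its entries gives

$$[ZD-\tilde Z\tilde D]\le C[Z-\tilde Z]+C_{\tilde Z}\limsup_N\max_i\|D_{ii}-\tilde D_{ii}\|_{L^4}.$$

We can choose first $\tilde Z$ and then, by (15), $\tilde D$ to make this small.

Thus $J$ belongs to the closure. By (16) and (17), $[J-\tilde J]\to0$. The difference $g_j^{\ell+1}-\tilde g_j^{\ell+1}$ is odd and so has mean zero. Inequality (3) now proves (14) at time $\ell+1$. ∎

### D. Removing the Residual

Let $\mathcal K=\{h\in\Gamma:\|h\|_1\le1\}$ and $\|x\|_{\mathcal K}=\sup_{h\in\mathcal K}\langle x,h\rangle$. This seminorm vanishes on $\Gamma^\perp$ and is at most $\|x\|_\infty$. The next lemma is the only place where (A2) is used.

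**Lemma 5.** *There is a constant $C_*$ with the following property. Fix $0<\delta\le1\le L$, and let $z\in\mathbb R^n$ be an odd $L$-Lipschitz function of a standard Gaussian vector. If*

$$\limsup_N\ \max_i\ \mathsf P\{|z_i|>\delta/2\}<\Big(\frac{\delta}{C_*L}\Big)^4,$$

*then $\limsup_N\mathsf E\|z\|_{\mathcal K}\le2\delta$.*

*Proof.* Put $S=I-(I-P_1)\operatorname{diag}(I-P_1)^{-1}$. By (A1), $\|S\|\le C_0$ for a constant $C_0\ge1$ and all large $N$. The diagonal of $S$ is zero, and by (A2) its entries are bounded by $\mu=O((\ln N)^{-1-\epsilon})$. Moreover, $Sx-x\in\Gamma^\perp$ for all $x$.

Define

$$z^0=z,\qquad z^{\ell+1}=S\operatorname{soft}(z^\ell;\delta_\ell),\qquad\delta_\ell=2^{-\ell}\delta .$$

Then $z^\ell$ is odd and $L_\ell$-Lipschitz, with $L_\ell=C_0^\ell L$. Also $\|z^\ell\|_{\mathcal K}\le\delta_\ell+\|z^{\ell+1}\|_{\mathcal K}$, so

$$\|z\|_{\mathcal K}\le2\delta+\|z^{\ell+1}\|_\infty\qquad\text{for every }\ell. \tag{18}$$

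Let $\pi_\ell=\max_i\mathsf P\{|z_i^\ell|>\delta_\ell/2\}$ and $Q_\ell=L_\ell/\delta_\ell$. Take a $2/\delta_\ell$-Lipschitz function $f$ with values in $[0,1]$ that is zero for $|x|\le\delta_\ell/2$ and one for $|x|\ge\delta_\ell$. Set

$$F_j=\Big(\sum_iS_{ji}^2f(z_i^\ell)^2\Big)^{1/2}.$$

We have $\|\nabla z_j^{\ell+1}\|\le L_\ell F_j$ and $\mathsf EF_j^2\le C_0^2\pi_\ell$, and $F_j$ is $2\mu Q_\ell$-Lipschitz. Applying (3) first to $F_j$ and then to the centered variable $z_j^{\ell+1}$ yields

$$\|z_j^{\ell+1}\|_{L^q}\le CL_\ell\big(\sqrt{q\pi_\ell}+q\mu Q_\ell\big). \tag{19}$$

For $q=4$, Markov's inequality gives $\pi_{\ell+1}\le C_1Q_\ell^4(\pi_\ell^2+\mu^4Q_\ell^4)$ with $C_1\ge1$. Since $Q_\ell$ is a geometric sequence, the numbers $u_\ell=2C_1Q_{\ell+1}^4\pi_\ell$ satisfy

$$u_{\ell+1}\le\tfrac12u_\ell^2+C\mu^4Q_\ell^{12}.$$

Choose $C_*$ so that the hypothesis implies $u_0\le1/2$ for large $N$. Let $\ell_*$ be the first $\ell$ with $2^{-2^\ell}\le(\ln N)^{-3}$. Then $Q_{\ell_*}=(\ln\ln N)^{O(1)}$, so the last term above is at most $\frac12(\ln N)^{-3}$ for $\ell\le\ell_*$.

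By induction, $u_\ell\le\max\{2^{-2^\ell},(\ln N)^{-3}\}$ in this range. In particular, $\pi_{\ell_*}\le(\ln N)^{-3}$. Using (19) with $q=\ln n$, we obtain

$$\mathsf E\|z^{\ell_*+1}\|_\infty\le(\ln\ln N)^{O(1)}\big((\ln N)^{-1}+\mu\ln N\big)\to0 .$$

The claim follows from (18). ∎

### E. Proof of Proposition 1

*Upper bound.* Take $h=\sigma(\eta+dr)\in\Gamma$ from (10). By (3), block averages of Lipschitz functions of $\gamma$ and the iterates have variance $O(1/N)$. Approximating $s_k(\gamma)$ by Lipschitz functions and using Lemma 4, we see that $a(h)/N$ and $b(h)/N$ converge in probability to the corresponding Gaussian expectations.

Let $T\to\infty$, which removes $r$ by Lemma 2, and then let $\varepsilon\to0$. The two expectations tend to

$$\sum_k\alpha_k\lambda_k\sigma_k\tau_ke_k=\frac{\lambda^2e_1}{W}+\alpha e_2,\qquad\beta\sum_k\alpha_k\lambda_k\sigma_k\tau_k\rho_k=\beta\Big(\frac{\lambda^2\rho_x}{W}+\alpha\rho_w\Big).$$

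Since $H=0$, their ratio is $\beta$. Hence $\beta_N\le\beta+o_{\mathsf P}(1)$.

*An approximate lower bound.* Fix $\delta\in(0,1]$. Let $p=(\omega/\tau)(g^T-\eta)$ and $\bar p=\mathsf E[p\mid s]$. By the definition of $\eta_k$,

$$|g_i^T-\eta_i-\beta_k'\chi_k(\gamma_i)|\le\tau_k'\chi_k^0(\gamma_i).$$

Take conditional expectations. For sufficiently small $\varepsilon$, and all $N$ and $T$, this gives

$$|\bar p_i-\beta\omega_is_i|\le\omega_i\mathbb 1\{s_i=0\}+\delta .$$

Consequently, $\beta b(h)-a(h)\le\|\bar p\|_{\mathcal K}+\delta$ for every $h\in\mathcal K$. Fix such an $\varepsilon$.

By (10), $\|p\|_{\mathcal K}=\|z\|_{\mathcal K}$ for $z=(\omega/\tau)(1-d)r$. This vector is odd and has Lipschitz constant $L\le C^{T+1}$. Lemmas 2 and 4 give

$$\limsup_N\max_i\mathsf P\{|z_i|>\delta/2\}\le2\exp(-c\delta^2T^2),$$

with $c>0$ independent of $T$. The right side decays faster than any exponential in $T$, so Lemma 5 applies for a large fixed $T$. Jensen's inequality then gives $\limsup_N\mathsf E\|\bar p\|_{\mathcal K}\le2\delta$. Since $\delta$ was arbitrary,

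$$\mathsf E\Delta_N\to0,\qquad\text{where}\quad\Delta_N=\sup_{h\in\mathcal K}\{\beta b(h)-a(h)\}\ge0 . \tag{20}$$

*The exact lower bound.* We now thin the support, following [14]. Choose $q>0$ so small that the densities $\rho_k'=\rho_k/(1-q)$ still satisfy $\rho_1'<\alpha(1-\rho_2')$. Let $s'$ be a sign vector with these densities, and use primes for its associated quantities. By Lemma 1, (20) holds for $s'$ with some $\beta'>0$. Realize $s_i=(1-\iota_i)s_i'$, where the $\iota_i$ are independent Bernoulli$(q)$ variables.

For $u>0$ let $\mathcal K_u=\{h\in\mathcal K:a'(h)\le u\}$. Conditionally on the support of $s'$, this is a fixed symmetric set, and the nonzero $s_i'$ are independent uniform signs. Symmetrization and the contraction inequality for the map $x\mapsto|x|$ [23] give

$$\mathsf E\sup_{h\in\mathcal K_u}\sum_{i:s_i'\ne0}(q-\iota_i)\omega_i|h_i|\le2\,\mathsf E\sup_{h\in\mathcal K_u}b'(h)\le\frac{2(u+\mathsf E\Delta_N')}{\beta'} .$$

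The supremum on the left is nonnegative. If some $h\in\Gamma$ has $\|h\|_1=1$ and $a(h)\le u$, then $h\in\mathcal K_u$ and the supremum is at least $q\min(\lambda,1)-2u$. By Markov's inequality, for small $u$ this event has probability $O(u)+o(1)$.

Outside this event, $\|h\|_1\le a(h)/u$ on $\Gamma$. In particular, $a>0$ on $\Gamma\setminus\{0\}$, and (20) yields

$$\beta\,b(h)\le(1+\Delta_N/u)\,a(h)\qquad\text{for all }h\in\Gamma .$$

Let $N\to\infty$ and then $u\to0$. We obtain $\beta_N\ge\beta-o_{\mathsf P}(1)$, and therefore $\beta_N\to\beta$. By Lemma 1 we may take $\beta=\beta_*$. The recovery statements follow from the criterion in Section II.

*The case $\rho_x\ge\alpha(1-\rho_w)$.* Thin the signal signs to a density $\rho_x'<\alpha(1-\rho_w)$, and now use primes for the thinned model. Then $a\le a'$ and $b\ge b'-a'$. Hence $\beta_N\le\beta_N'/(1-\beta_N')$ whenever $\beta_N'<1$.

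Taking $t=\rho_x'$ in (2) shows that $\beta_*'^2\le e(1-\rho_x'/\alpha;\rho_w)/\rho_w$. This tends to zero as $\rho_x'\uparrow\alpha(1-\rho_w)$. Thus $\beta_N\to0$ in probability. ∎

### F. Proofs of Propositions 2 and 3

*Proof of Proposition 2.* (i) The function $e_1$ increases from zero on $\mathcal I$, and $e_2$ decreases to zero. So $t_0$ exists, is unique and is interior. At $t_0$ the ratio in (2) equals $\beta_0^2$ for every $\lambda$, which gives $\beta_*\le\beta_0$.

At $(t_0,\beta_0)$ we have $H_1=H_2=0$ and $H'=\zeta_2-\zeta_1$. This derivative vanishes exactly when $\lambda=\lambda_0$. For other $\lambda$, the point $t_0$ is therefore not a minimizer. For $\lambda=\lambda_0$, Section IV-E applies to both $(t_0,\beta_0)$ and the pair from Lemma 1. Uniqueness of the limit of $\beta_N$ gives $\beta_*=\beta_0$.

By monotonicity, $\beta_0-1$, $t_0-t_x$ and $t_w-t_0$ all have the same sign.

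(ii) The sign of $\beta_*-1$ is that of

$$\min_{t\in\mathcal I}\big\{\lambda^2(e_1-\rho_x)+\alpha W(e_2-\rho_w)\big\}.$$

The expression in braces is positive on $[t_x,t_w]$. It has the sign of $\Lambda-\lambda^2$ for $t<t_x$, and the sign of $\lambda^2-\Lambda$ for $t\ge t_w$.

(iii) Write $W(t)=V(t)\,t/(1-t)$, where $V(t)=t/[(\alpha-t)\theta(t)]$. Then $V'/V=1/v_2-1/\kappa$. By (4), $V$ is constant if $\nu$ is a point mass, and strictly decreasing otherwise.

Let $\lambda_\pm^\circ$ be the endpoints for $V\equiv1$. Part (ii) gives

$$\lambda_+^2\ge V(t_x)(\lambda_+^\circ)^2,\qquad\lambda_-^2\le V(t_w)(\lambda_-^\circ)^2,$$

with equality when $V$ is constant. This proves the first claim.

For the second, place mass $t_0/\alpha$ at $z$ and the remaining mass at $1/z$. As $z\to\infty$, we have $t(\theta)\to t_0$ for each fixed $\theta$. Since $t_x<t_0<t_w$, it follows that $\theta(t_x)\to0$ and $\theta(t_w)\to\infty$. Hence $\lambda_+\to\infty$ and $\lambda_-\to0$. ∎

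*Proof of Proposition 3.* Let $m=\lfloor\ln N/(2\ln(2/\rho_x))\rfloor$, and choose $\lfloor N/m\rfloor$ disjoint groups of $m$ signal coordinates. Let $\Pi$ be the projection onto the span of their indicator vectors. Its entries are at most $1/m$.

Draw the rows of $A$ as a Haar orthonormal $M$-frame in $\ker\Pi$, which is possible for large $N$ because $\alpha<1$. By concentration, we can fix realizations for which all entries of $A$ and of

$$A^{\mathsf T}A-\frac{M}{N-\lfloor N/m\rfloor}(I-\Pi)$$

are $O(\sqrt{\ln N/N})$. The formulas for orthonormal rows in Section II give (A1), and (A2) with $\epsilon=0$.

Independently for each group, all its signs are positive with probability $(\rho_x/2)^m\ge N^{-1/2}$. Such a group therefore exists with probability tending to one. Subtracting a small multiple of its indicator from $x^0$ leaves $Ax^0$ unchanged and decreases $\|x^0\|_1$. So $x^0$ solves (1) for no $\lambda>0$. ∎

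## References

[1] M. Vehkaperä, Y. Kabashima and S. Chatterjee, "Statistical mechanics approach to sparse noise denoising," arXiv:1303.4266.

[2] J. Wright and Y. Ma, "Dense error correction via ℓ₁-minimization," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

[3] R. Foygel and L. Mackey, "Corrupted sensing: Novel guarantees for separating structured signals," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

[4] C. Thrampoulidis, E. Abbasi and B. Hassibi, "Precise error analysis of regularized M-estimators in high dimensions," *IEEE Trans. Inf. Theory*, vol. 64, 2018.

[5] P. C. Bellec and T. Koriyama, "Existence of solutions to the nonlinear equations characterizing the precise error of M-estimators," arXiv:2312.13254.

[6] Z. Sun, W. Cui and Y. Liu, "Phase transitions in recovery of structured signals from corrupted measurements," arXiv:2101.00599.

[7] M. B. McCoy and J. A. Tropp, "Sharp recovery bounds for convex demixing, with applications," *Found. Comput. Math.*, vol. 14, 2014.

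[8] D. Amelunxen, M. Lotz, M. B. McCoy and J. A. Tropp, "Living on the edge: Phase transitions in convex programs with random data," *Inf. Inference*, vol. 3, 2014.

[9] M. Vehkaperä, Y. Kabashima, S. Chatterjee, E. Aurell, M. Skoglund and L. Rasmussen, "Analysis of sparse representations using bi-orthogonal dictionaries," arXiv:1204.4065.

[10] C. Gerbelot, A. Abbara and F. Krzakala, "Asymptotic errors for teacher-student convex generalized linear models (or: How to prove Kabashima's replica formula)," arXiv:2006.06581.

[11] R. Dudeja, S. Sen and Y. M. Lu, "Spectral universality of regularized linear regression with nearly deterministic sensing matrices," arXiv:2208.02753.

[12] T. Wang, X. Zhong and Z. Fan, "Universality of approximate message passing algorithms and tensor networks," arXiv:2206.13037.

[13] N. Gorini, C. Jones, D. Kunisky and L. Pesenti, "Universality of first-order methods on random and deterministic matrices," arXiv:2604.11729.

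[14] Z. Chen, Y. Zhang, Y. Ji, Z. Dong and W. Liu, "A projection criterion for Gaussian phase transitions in basis pursuit," arXiv:2612.44452.

[15] S. Rangan, P. Schniter and A. K. Fletcher, "Vector approximate message passing," *IEEE Trans. Inf. Theory*, vol. 65, 2019.

[16] J. Ma and L. Ping, "Orthogonal AMP," *IEEE Access*, vol. 5, 2017.

[17] E. Bolthausen, "An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model," *Commun. Math. Phys.*, vol. 325, 2014.

[18] J. A. Mingo and R. Speicher, "Sharp bounds for sums associated to graphs of matrices," *J. Funct. Anal.*, vol. 262, 2012.

[19] Y. Lyubarskii and R. Vershynin, "Uncertainty principles and vector quantization," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

[20] G. Pisier, "Probabilistic methods in the geometry of Banach spaces," in *Probability and Analysis*, Lecture Notes in Math. 1206, Springer, 1986.

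[21] V. I. Bogachev, *Gaussian Measures*. Amer. Math. Soc., 1998.

[22] C. St. J. A. Nash-Williams, "Edge-disjoint spanning trees of finite graphs," *J. London Math. Soc.*, vol. 36, 1961.

[23] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*. Springer, 1991, Chs. 4 and 6.
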